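\documentclass[runningheads]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\title{On convolutional filters and non-overlapping codes: optimality of max-pooling and the Gilbert--Levenshtein gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On convolutional filters and non-overlapping codes}
\institute{}
\maketitle

\begin{abstract}
Non-overlapping codes and max-pooled convolutional filters are two ways of locating a position in a sequence. In a non-overlapping code, no proper prefix of a codeword is a suffix of a codeword, so a reader can find word boundaries without outside help. A filter instead scores every position, and pooling keeps the best score. For a fixed alphabet size $q$, the largest size $S(n,q)$ of a non-overlapping code of length $n$ has been known only up to a constant factor since the work of Gilbert and Levenshtein in 1960--1970.

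We prove that for all but finitely many pairs $(n,q)$, a largest code comes from a single filter with geometrically decaying weights. The code consists of the words whose first score exceeds a threshold while the maximum of the other scores does not. We also prove that $S(n,q)=(1+o(1))(q-1)q^{n-1}/(en)$ as $n\to\infty$, uniformly in $q$, which closes the gap. For fixed $n$ and large $q$ we classify the largest codes, confirming a conjecture of Blackburn.
\end{abstract}

\section{Introduction}

A reader who starts in the middle of a sequence must first work out where it is. In genome analysis this is done with sparse landmarks, such as minimizers \cite{schleimer,roberts} or minimally overlapping words \cite{frith}. In communication and DNA storage \cite{gilbert,levy} the sequence is ours to design, and we can assemble it from words that cannot overlap at all. Such sets of words are called non-overlapping, cross-bifix-free, or mutually uncorrelated codes. The basic question about them is the largest possible number $S(n,q)$ of words of length $n$ over $q$ letters.

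The classical construction is due to Gilbert \cite{gilbert} and Levenshtein \cite{lev64}, and was rediscovered by Chee et al.\ \cite{chee}. Each codeword starts with a run of $k$ copies of a fixed letter, contains no other such run, and ends with a different letter. With the best $k$, the size of this \emph{run code} divided by $q^n/n$ oscillates, in the limit, between $q^{-q/(q-1)}\ln q$ and $(q-1)/(eq)$; see \cite{levy} for a detailed analysis. In the other direction, Levenshtein \cite{lev70} proved
\begin{equation}\label{eq:lev}
S(n,q)\le \frac{(n-1)^{n-1}}{n^n}\,q^n=(1+o(1))\frac{q^n}{en}.
\end{equation}
For binary codes, these bounds are asymptotically a factor of at least two apart.

Exact values are known in a few cases. The bound \eqref{eq:lev} is attained when $n$ divides $q$. Blackburn \cite{blackburn} determined $S(n,q)$ for $n\le3$. He conjectured that for fixed $n$ and large $q$, some code $\Sigma_0^{n-1}\Sigma_1$ is optimal, where $\Sigma_0,\Sigma_1$ partition the alphabet. Stanovnik, Mo\v{s}kon and Mraz \cite{stanovnik} recast the problem as an integer program, settled $n=4$, and computed many small cases. Recently, Zakharov \cite{zakharov} showed that $1/e$ is the sharp constant in a two-set variant. To our knowledge, both the constant for a fixed alphabet and Blackburn's conjecture have remained open.

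Yu observed that a convolutional filter followed by max-pooling is a minimizer scheme, with the filter as its hash function \cite{yu}. Read in this way, the search for a run of $k$ letters is a max-pooled filter compared against a threshold. The run length has to be an integer, but the threshold can be any real number. We show that this one extra degree of freedom is all that the classical construction lacks. Our construction uses Yu's viewpoint with a deterministic filter, and does not need his results on Gaussian weights.

We prove three technical theorems. Theorem \ref{thm:asym} determines $S(n,q)$ asymptotically, improving \eqref{eq:lev} by the factor $(q-1)/q$. Theorem \ref{thm:long} shows that a thresholded filter is exactly optimal for all large $n$, over every alphabet. Theorem \ref{thm:wide} proves Blackburn's conjecture. Together they give our Main Theorem \ref{thm:main}: a thresholded filter yields a largest non-overlapping code for all but finitely many $(n,q)$.

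\section{Building blocks}

\subsection{Non-overlapping codes}

Throughout, $n,q\ge2$, $\Sigma=\{0,\dots,q-1\}$, and $\theta=1-1/q$.

\begin{definition}
A set $C\subseteq\Sigma^n$ is non-overlapping if, for all $x,y\in C$ (possibly equal), no nonempty proper suffix of $x$ is a prefix of $y$. The largest size of such a set is $S(n,q)$.
\end{definition}

For a power series $P$, we write $P_j$ or $[z^j]P$ for its coefficients, $P_{<N}$ for its terms of degree below $N$, and $\|P\|=\sum_j|P_j|$. The density of each code we consider will be a value of
\[
F(P)=-[z^n]\,\frac{1-z}{1-P(z)},\qquad\text{where }P_0=0.
\]
Asymptotic notation refers to a sequence of pairs $(n,q)$ with $n\to\infty$, in which $q$ may vary arbitrarily.

\subsection{Filters and threshold codes}

Pad a word $x\in\Sigma^n$ by setting $x_m=q-1$ for $m>n$, and convolve it with the filter $(q^{-1},q^{-2},\dots)$. The score at position $i$ is
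\[
\varphi_i(x)=\sum_{j\ge1}q^{-j}x_{i+j-1}.
\]

\begin{definition}
The threshold code with threshold $\sigma\in\mathbb R$ is
\[
C_\sigma=\Big\{x\in\Sigma^n:\ \varphi_1(x)>\sigma\ge\max_{2\le i\le n}\varphi_i(x)\Big\}.
\]
\end{definition}

Every threshold code is non-overlapping. Indeed, if $x\in C_\sigma$ and $x_i\cdots x_n$ is a prefix of $y$ for some $i\ge2$, then $\varphi_1(y)\le\varphi_i(x)\le\sigma$, so $y\notin C_\sigma$. The run codes are the cases $\sigma=1-q^{-k}$.

We count codewords using the greedy expansions of R\'enyi and Parry \cite{renyi,parry}. Given $1<\beta<q$, put $\xi_0=1$, $d_j=\lfloor\beta\xi_{j-1}\rfloor\in\Sigma$, and $\xi_j=\beta\xi_{j-1}-d_j$. Then $\sum_{i>j}d_i\beta^{-i}=\xi_j\beta^{-j}$, and $0\le\xi_j<1$ for $j\ge1$.

\begin{lemma}\label{lem:count}
Let $D(z)=\sum_{j\ge1}d_j(z/q)^j$ and $\sigma=D(1)$. Then $|C_\sigma|=q^nF(D)$.
\end{lemma}
\begin{proof}
The digits are not eventually all $q-1$, because $\xi_j\le1<(q-1)/(\beta-1)$. So a padded word of length $m$ has first score at most $\sigma$ exactly when it is lexicographically smaller than $d_1\cdots d_m$. Call a word \emph{quiet} if all its nonempty suffixes have this property.

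A nonempty quiet word is, in a unique way, a word $d_1\cdots d_{j-1}c$ with $c<d_j$ followed by a quiet word. Conversely, every such concatenation is quiet. This is because greedy digit sequences are lexicographically monotone in the number expanded, so $d_{i+1}d_{i+2}\cdots\le d_1d_2\cdots$ for all $i$. Hence the numbers $f_m$ of quiet words of length $m$ satisfy $\sum_mf_m(z/q)^m=1/(1-D(z))$. Finally, $|C_\sigma|=qf_{n-1}-f_n$. \qed
\end{proof}

\subsection{Minimizer rules}

To compare an arbitrary code with threshold codes, we attach to it a rule that selects one position in every window. The construction is Sch\"utzenberger's bisection of a free monoid \cite{schutz,lothaire}. The same recursion is used for non-overlapping codes in \cite{fimmel,stanovnik}.

\begin{definition}
A bisection is a choice of partitions $X_m=\mathcal L_m\sqcup\mathcal R_m$ for $m\ge1$, where $X_1=\Sigma$ and $X_m=\bigcup_{j=1}^{m-1}\mathcal L_j\mathcal R_{m-j}$ for $m\ge2$. The words of $\mathcal L=\bigcup_m\mathcal L_m$ and $\mathcal R=\bigcup_m\mathcal R_m$ are called blocks.
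\end{definition}

\begin{lemma}[\cite{schutz,fimmel,stanovnik}]\label{lem:bis}
In a bisection, every word has exactly one factorization into $\mathcal R$-blocks followed by $\mathcal L$-blocks, and $X_n$ is non-overlapping. Every non-overlapping code of length $n$ lies in $X_n$ for some bisection.
\end{lemma}
\begin{proof}
Split a word into letters, and repeatedly merge an $\mathcal L$-block with an $\mathcal R$-block immediately to its right. Every factorization into blocks can be reached in this way. Two different available merges involve four different blocks, so they commute. Since the process terminates, its final state is unique. The final states are exactly the factorizations in the statement.

By induction on length, every proper prefix of a block lies in $\mathcal L^*$, and every proper suffix lies in $\mathcal R^*$. By uniqueness no nonempty word lies in both, so $X_n$ is non-overlapping.

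Given a code, put a block in $\mathcal L$ exactly when it is a proper prefix of a codeword. If the final factorization of a codeword had two or more blocks, the first would be in $\mathcal L$ and the last in $\mathcal R$, which is impossible. So each codeword is a block. \qed
\end{proof}

The cut between the $\mathcal R$-blocks and the $\mathcal L$-blocks behaves like a minimizer: any subwindow containing it selects it too. For example, give the letters real weights, and put a block in $\mathcal R$ when its total weight is negative. The cut is then the first minimum of the running sum. Codewords are places where a shift by one letter moves the cut from one end of the window to the other. Note that reversing all words exchanges the roles of $\mathcal L$ and $\mathcal R$.

Let $l_m,r_m,p_m,u_m,v_m$ be the fractions of $\Sigma^m$ lying in $\mathcal L,\mathcal R,X_m,\mathcal L^*,\mathcal R^*$, respectively. Put $L(z)=\sum l_mz^m$ and $R(z)=\sum r_mz^m$. Unique factorization gives
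\[
\sum_m u_mz^m=\frac1{1-L},\qquad \sum_m v_mz^m=\frac1{1-R},\qquad (1-L)(1-R)=1-z.
\]
Comparing coefficients, we get
\begin{gather}
u_m=1-\sum_{j\le m}r_j,\qquad v_m=1-\sum_{j\le m}l_j,\qquad \sum_{j=0}^mv_ju_{m-j}=1,\label{eq:uv}\\
p_m=l_m+r_m=\sum_{a+b=m}l_ar_b\quad(m\ge2),\qquad p_n=F(L_{<n}).\label{eq:p}
\end{gather}
Here $v_ju_{m-j}$ is the probability that a random window of length $m$ is cut after $j$ letters. Both $u$ and $v$ are nonincreasing, with $u_1=l_1$ and $v_1=r_1$. Both are supermultiplicative, since $\mathcal L^*$ and $\mathcal R^*$ are closed under concatenation. From $v_m=\sum_{j=1}^mr_jv_{m-j}\ge(1-u_m)v_{m-1}$, its mirror image, and \eqref{eq:uv}, we obtain
\begin{equation}\label{eq:hazard}
l_m\le u_mv_{m-1},\qquad r_m\le v_mu_{m-1},\qquad u_m\sum_{j\le m}v_j\le1.
\end{equation}
If $X_n$ is nonempty, then so are $\mathcal L_1$ and $\mathcal R_1$, and thus $1/q\le l_1,r_1\le\theta$.

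For $m\ge N\ge2$, define
\[
y_m=\sum_{a+b=m,\ a,b<N}l_ar_b,\qquad Y_N=\sum_{m\ge N}y_m.
\]
The value of $N$ in $y_m$ will be clear from context. The next lemma uses Levenshtein's root argument, and its bound on $u_{N-1}v_{N-1}$ is also a case of Zakharov's inequality.

\begin{lemma}[\cite{lev70,zakharov}]\label{lem:root}
We have $p_N\le Y_N=u_{N-1}v_{N-1}\le M_N$, where $M_N=(N-1)^{N-1}/N^N$. In particular, $p_m\le1/m$ and $u_mv_m\le1/m$ for all $m\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:p}, $p_N=y_N$ and
\begin{equation}\label{eq:trunc}
(1-L_{<N})(1-R_{<N})=1-z+\sum_{m\ge N}y_mz^m.
\end{equation}
Setting $z=1$ gives $Y_N=u_{N-1}v_{N-1}$. At least one factor on the left is nonconstant, so it has a positive root $\rho$. At any such root,
\begin{equation}\label{eq:root}
\rho-1=\sum_{m\ge N}y_m\rho^m.
\end{equation}
Hence $\rho\ge1$ and $Y_N\le(\rho-1)\rho^{-N}$. The last expression has maximum $M_N$, attained only at $\rho=N/(N-1)$. \qed
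\end{proof}

\section{Proofs}

Lemma \ref{lem:root} bounds a total $Y_N$ taken over many lengths, whereas a code can use only the length $n$. We first show that at most a fraction $\theta+o(1)$ of this total can arrive at one prescribed length, and that threshold codes attain this fraction. We then study near-equality closely enough to identify an optimum exactly.

\begin{theorem}\label{thm:asym}
As $n\to\infty$, uniformly in $q\ge2$, both $S(n,q)$ and $\max_\sigma|C_\sigma|$ equal
\[
(1+o(1))\,\frac{q-1}{q}\cdot\frac{q^n}{en}.
\]
\end{theorem}
\begin{proof}
We begin with the lower bound. Suppose $P$ has nonnegative coefficients, $P_0=0$, and $P(\rho)=1$, where $\rho=1+\eta$. Its \emph{tail series} $A$ has coefficients $A_j=\sum_{i>j}P_i\rho^i$, so that $1-P(\rho t)=(1-t)A(t)$. Since $(1-\rho t)/(1-t)=1-\eta t/(1-t)$,
\begin{equation}\label{eq:tail}
F(P)=\rho^{-n}\Big(\eta\sum_{s<n}(1/A)_s-(1/A)_n\Big).
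\end{equation}
Call a sequence of series $A$ \emph{nearly geometric} if their coefficients are nonnegative and nonincreasing, and $\|A-1/(1-t/q)\|\to0$. The following estimate is of a kind familiar from renewal theory.

\begin{lemma}\label{lem:inv}
Let $H$ be the reciprocal of a product of $k\in\{1,2\}$ nearly geometric series, and fix $\varepsilon>0$. Then $\|H\|=O(1)$, and uniformly for $i\ge\varepsilon n$,
\[
\sum_{s<i}H_s=\theta^k+o(1),\qquad H_i=o(1/n).
\]
\end{lemma}
\begin{proof}
For each factor $A$ we have $\|1-(1-t/q)A\|\to0$. The norm is submultiplicative, so a Neumann series gives $\|1/A-(1-t/q)\|\to0$. Thus $\|H-(1-t/q)^k\|\to0$, which proves the first two claims.

By monotonicity, $jA_j\le2\sum_{s>j/2}A_s$. So $jA_j$ is bounded, and is $o(1)$ uniformly for $j\ge\varepsilon n/2$. Differentiating $H$ and summing over its $k$ factors gives
\[
iH_i=-\sum_A\sum_{s\le i}(H/A)_s\,(i-s)A_{i-s}.
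\]
The terms with $s\le3$ are $o(1)$ by the bound on $jA_j$. The rest sum to $o(1)$, because $\|H/A-(1-t/q)^{k+1}\|\to0$. \qed
\end{proof}

Suppose $n\eta\to1$, and let $D$ be the series of Lemma \ref{lem:count} for $\beta=q/\rho$. Then $D(\rho)=1$, and the tail series $G$ of $D$ satisfies
\[
1-\rho^j(1-q^{-j})\le G_j=\xi_j\beta^{-j}\le\rho^jq^{-j}.
\]
By dominated convergence, $G$ is nearly geometric. Now \eqref{eq:tail} and Lemma \ref{lem:inv} give $F(D)=(\theta+o(1))/(en)$, which is the lower bound.

For the upper bound, think of a long block as growing by absorbing short ones. The choice of its class decides which distribution the next increment comes from. We bound the chance of reaching length exactly $n$ by the usual supersolution argument of dynamic programming.

\begin{lemma}\label{lem:hit}
Let $n/2<N\le n$. Suppose $\psi\ge0$, $\psi(0)=1$, and for all $i\ge1$,
\[
\sum_{j=1}^il_j\psi(i-j)\le\psi(i),\qquad \sum_{j=1}^ir_j\psi(i-j)\le\psi(i).
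\]
Then $p_n\le\sum_{m=N}^ny_m\psi(n-m)$.
\end{lemma}
\begin{proof}
If $a+b\le n$, at most one of $a,b$ is at least $N$. So for $N\le m\le n$,
\[
p_m=y_m+\sum_{s=N}^{m-1}(l_sr_{m-s}+r_sl_{m-s}).
\]
Multiply by $\psi(n-m)$ and sum over $m$ to get
\[
\sum_{m=N}^np_m\psi(n-m)\le\sum_{m=N}^ny_m\psi(n-m)+\sum_{s=N}^{n-1}p_s\psi(n-s).
\]
Cancelling common terms proves the lemma. \qed
\end{proof}

Call a bisection \emph{optimal} if $|X_n|=S(n,q)$; one exists by Lemma \ref{lem:bis}. Take one, and let $h=\max(l_1,r_1)\le\theta$. Set $\psi(0)=1$ and $\psi(i)=h$ for $i\ge1$. By \eqref{eq:hazard},
\[
\sum_{j=1}^il_j\psi(i-j)=l_i+h(1-v_{i-1})\le h,
\]
and likewise for $r$. Hence $p_n\le hY_N+y_n$.

Take $K=\lceil n^{4/5}\rceil$ and $N=N_0:=n-K$. Every term $l_ar_b$ of $y_n$ has $a,b>K$, so $l_a,r_b\le1/K$. Also $\sum_{a>K}l_a\le v_K$ and $\sum_{b>K}r_b\le u_K$. Therefore $y_n\le\min(u_K,v_K)/K\le K^{-3/2}$, and
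\begin{equation}\label{eq:upper}
p_n\le hY_{N_0}+n^{-6/5}\le\frac{\theta+O(n^{-1/5})}{en}.
\end{equation}
This matches the lower bound. \qed
\end{proof}

\begin{theorem}\label{thm:long}
There is an absolute constant $n_0$ such that $S(n,q)=\max_\sigma|C_\sigma|$ for all $n\ge n_0$ and all $q\ge2$.
\end{theorem}
\begin{proof}
Suppose there is a sequence of counterexamples with $n\to\infty$, and choose an optimal bisection for each. All estimates below are for large $n$ in this sequence, and constants may depend on the sequence. By Theorem \ref{thm:asym} and \eqref{eq:upper}, any such choice satisfies
\begin{equation}\label{eq:near}
p_n=\frac{\theta+o(1)}{en},\qquad h=\theta-o(1),\qquad Y_{N_0}=\frac{1+o(1)}{en}.
\end{equation}
If $q\ge3$, reverse all words if necessary so that $l_1=h$; then $v_2\le v_1\le1/3+o(1)$. If $q=2$, then $l_1=r_1=1/2$, and we reverse if necessary so that the single word of $X_2$ is in $\mathcal L$; then $v_2=1/4$. In both cases
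\begin{equation}\label{eq:norm}
l_1=h\ge1/2,\qquad v_1\le1/2,\qquad v_2\le2/5.
\end{equation}
We will show that $L$ can be taken to be one of the series $D$ of Lemma \ref{lem:count}.

\medskip\noindent\textit{Step 1: for each fixed $0<\delta\le10^{-3}$, there is $\varepsilon>0$ such that $u_j>l_1-\delta$ for all $j\le\varepsilon n$.}

Put $c=l_1-\delta\ge0.499$, and let $J$ be the first index with $u_J\le c$. If the claim fails, then $J=o(n)$ along a subsequence. By \eqref{eq:hazard}, $\sum_{j<J}v_j\le1/c\le3$.

We check that $\psi(i)=\max(u_i,c)$ satisfies the hypotheses of Lemma \ref{lem:hit}. Write $x^+=\max(x,0)$. Since $u_i=\sum_jl_ju_{i-j}$ and $u$ is nonincreasing,
\[
\sum_{j=1}^il_j\psi(i-j)=u_i+\sum_{j=1}^il_j(c-u_{i-j})^+\le u_i+(c-u_i)^+=\psi(i).
\]
For $r$, the case $i=1$ is $r_1\le l_1$. Let $i\ge2$. By \eqref{eq:hazard} and \eqref{eq:norm}, we have $r_i\le\frac23u_i$, and $u_s\ge(1-v_s)u_{s-1}\ge4^{-v_s}u_{s-1}$ for $s\ge1$. Any $J$ consecutive terms of $v$ sum to at most $3$, so $u_{(i-J)^+}\le64u_i$. The excess $\psi(s)-c$ is $1-c$ at $s=0$, at most $\delta$ for $1\le s<J$, and zero afterwards. Thus
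\[
\sum_{j=1}^ir_j\psi(i-j)\le c(1-u_i)+\tfrac23(1-c)u_i+64\delta u_i\le c\le\psi(i).
\]

Apply Lemma \ref{lem:hit} with $N=n-2K$, where now $K=\lceil\delta n/4\rceil$. It gives
\[
p_n\le cY_N+T,\qquad T=\sum_{n-J<m\le n}y_m.
\]
We bound $T$ in two ways. Since $J\le K$, each of its terms $l_ar_b$ has $a,b>K$. For fixed $a$ there are at most $J$ values of $b$, so $T\le v_KJ/K$.

For the second bound, let $m\ge K$, and compare the last identity in \eqref{eq:uv} at $m$ and at $m+2J$:
\[
\sum_{j=0}^mu_j(v_{m-j}-v_{m+2J-j})=\sum_{j=m+1}^{m+2J}u_jv_{m+2J-j}\le6u_K.
\]
All terms on the left are nonnegative, and those with $j<J$ are at least $c(v_m-v_{m+J})$. So any $J$ consecutive terms of $l$ beyond index $K$ sum to at most $18u_K/J$. Fixing $b$ first now gives $T\le18u_K^2/J$.

Multiplying this by the square of the first bound, and using Lemma \ref{lem:root},
\[
T^3\le\frac{18J(u_Kv_K)^2}{K^2}\le\frac{18J}{K^4}=o(n^{-3}).
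\]
Hence $en\,p_n\le(\theta-\delta)/(1-\delta/2)+o(1)$, contradicting \eqref{eq:near}.

\medskip\noindent\textit{Step 2: we may assume that $\deg L<(1-\varepsilon_0)n$ for a fixed $\varepsilon_0>0$.}

Take $\varepsilon_0\le1/4$ from Step 1 with $\delta=10^{-3}$, and put $n_1=\lceil(1-\varepsilon_0)n\rceil$. Since $2n_1>n$, expanding $F$ gives the exact formula
\[
F(L_{<n})=F(L_{<n_1})-\sum_{m=n_1}^{n-1}l_mw_{n-m},\qquad
w_i=[z^i]\frac{1-z}{(1-L)^2}=u_i-\sum_{j=1}^ir_ju_{i-j}.
\]
Here $w_1=l_1-r_1\ge0$. For $2\le i\le\varepsilon_0n$ we have $r_2+\dots+r_i<\delta$, so $w_i\ge l_1-\delta-r_1l_1-\delta=l_1^2-2\delta>0$.

Consequently, the bisection that agrees with ours below length $n_1$ and puts all other blocks in $\mathcal R$ is also optimal. We use it from now on. It satisfies \eqref{eq:near}, \eqref{eq:norm}, Step 1, and $p_n=F(L)$. By Step 1 and supermultiplicativity, $u_n$ is bounded away from zero. So Lemma \ref{lem:root} and \eqref{eq:hazard} give
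\begin{equation}\label{eq:mean}
v_j=O(1/j)\quad(1\le j\le n),\qquad \sum_aa\,l_a\le\sum_{j\le n}v_j=O(1).
\end{equation}

\medskip\noindent\textit{Step 3: if $\rho=1+\eta$ is the positive solution of $L(\rho)=1$, then $n\eta\to1$ and the tail series $A$ of $L$ is nearly geometric.}

Take $N=N_0$, so that $L_{<N}=L$. By \eqref{eq:root} and \eqref{eq:near}, $N\eta(1+\eta)^{-N}\ge(1-o(1))/e$. This forces $N\eta$ to be bounded. It then forces $N\eta\to1$, because $xe^{-x}$ attains its maximum $1/e$ only at $x=1$. Thus $\eta=(1+o(1))Y_N\rho^N$, and \eqref{eq:root} gives $\sum_my_m(\rho^{m-N}-1)=o(1/n)$. In particular,
\begin{equation}\label{eq:over}
\sum_{m\ge N+\gamma n}y_m=o(1/n)\qquad\text{for every fixed }\gamma>0.
\end{equation}

Fix $0<\gamma<\varepsilon<\varepsilon_0/4$. For each $m$ with $N-\gamma n\le m<N$,
\[
Y_N\le Y_{m+1}=\sum_{a,b\le m<a+b}l_ar_b.
\]
By \eqref{eq:over}, the pairs with $a+b\ge N+\gamma n$ contribute $o(1/n)$. Consider the other pairs with $a>\varepsilon n$ and $l_a>0$. They have $b\ge\varepsilon_0n/2$ by Step 2, and for each $a$ there are at most $2\gamma n+1$ values of $b$. Their contribution is therefore at most
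\[
v_{\lfloor\varepsilon n\rfloor}\,\frac{2(2\gamma n+1)}{\varepsilon_0n}.
\]
By \eqref{eq:mean}, this is at most $Y_N/4$ if $\gamma$ is small enough in terms of $\varepsilon$. So the pairs with $a\le\varepsilon n$ contribute at least $Y_N/2$. Each such pair has $b>N-2\varepsilon n$, and occurs for at most $a$ values of $m$. Summing over $m$,
\[
\Big(\sum_aa\,l_a\Big)\Big(\sum_{N-2\varepsilon n<b<N}r_b\Big)\ge\lfloor\gamma n\rfloor\,\frac{Y_N}2.
\]
By \eqref{eq:near} and \eqref{eq:mean}, the second factor is bounded away from zero. Its product with $\sum_{a\ge3\varepsilon n}l_a$ is $o(1/n)$, by \eqref{eq:over} with $\varepsilon$ in place of $\gamma$. We conclude that $\sum_{a\ge3\varepsilon n}l_a=o(1/n)$.

It follows from this and \eqref{eq:hazard} that
\[
A(1)=\sum_aa\,l_a\rho^a\le\rho^{3\varepsilon n}\sum_{j\le3\varepsilon n}v_j+o(1)\le\frac{e^{3\varepsilon}}{u_{\lfloor3\varepsilon n\rfloor}}+o(1).
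\]
Since $\varepsilon$ is arbitrarily small, Step 1 gives $A(1)\le1/\theta+o(1)$. On the other hand, $A_j\ge v_j-v_n\ge q^{-j}-O(1/n)$, using $v_j\ge v_1^j$. As $\sum_jq^{-j}=1/\theta$,
\[
\sum_j|A_j-q^{-j}|=A(1)-\frac1\theta+2\sum_j(q^{-j}-A_j)^+=o(1).
\]

\medskip\noindent\textit{Step 4: comparison with the filter.}

Let $\beta=q/\rho$ and $\lambda_j=|\mathcal L_j|$. Then $\sum_j\lambda_j\beta^{-j}=1$, so the integers $\lambda_j$ form an expansion of $1$ in base $\beta$. Let $D$ be the series of the greedy expansion $(d_j)$ in the same base. Its tail series $G$ is nearly geometric, as shown in the proof of Theorem \ref{thm:asym}. If $L=D$, then Lemma \ref{lem:count} gives a threshold code of size $q^nF(L)=S(n,q)$, contrary to assumption.

So let $J$ now be the first index with $\lambda_J\ne d_J$. Greediness gives $\lambda_J<d_J$. Also $J\le\deg L$, since otherwise $\xi_{J-1}=0$ and $d_J=0$. The series $\Delta=A-G$ has coefficients $\Delta_j=\sum_{i\le j}(d_i-\lambda_i)\beta^{-i}$. They vanish for $j<J$, and
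\[
\Delta_J\ge\beta^{-J},\qquad \Delta_j\ge-G_j>-\beta^{-j}\quad(j\ge1).
\]
At $j=J+1$ integrality gives more. For some integer $k$,
\[
\beta^{J+1}\Delta_{J+1}=k-(q-\beta)(d_J-\lambda_J).
\]
The left side exceeds $-1$, so $k\ge0$, and therefore $\Delta_{J+1}\ge-\eta\Delta_J$. The negative coefficients of $\Delta$ thus have total absolute value at most
\begin{equation}\label{eq:neg}
\eta\Delta_J+\frac{\beta^{-J}}{\beta(\beta-1)}\le\Big(\frac12+o(1)\Big)\Delta_J.
\end{equation}

Put $H=1/(AG)$, so that $1/G-1/A=\Delta H$. By \eqref{eq:tail},
\[
\rho^n\big(F(D)-F(L)\big)=\sum_{j=J}^n\Delta_j\kappa_{n-j},\qquad \kappa_i=\eta\sum_{s<i}H_s-H_i.
\]
For $j\le(1-\varepsilon_0/2)n$, Lemma \ref{lem:inv} gives $\kappa_{n-j}=(\theta^2+o(1))/n$ uniformly. For larger $j$ we have $A_j=0$, $|\Delta_j|\le\beta^{-j}$, and $\kappa_{n-j}=O(1)$. Since $J<(1-\varepsilon_0)n$, those terms sum to $o(\Delta_J/n)$. With \eqref{eq:neg}, this yields
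\[
\rho^n\big(F(D)-F(L)\big)\ge\Big(\frac{\theta^2}2-o(1)\Big)\frac{\Delta_J}n>0.
\]
By Lemma \ref{lem:count}, some threshold code has more than $S(n,q)$ words, which is impossible. \qed
\end{proof}

It remains to treat short words over large alphabets.

\begin{theorem}\label{thm:wide}
For each $n\ge2$ there is $q_0(n)$ with the following property. If $q\ge q_0(n)$, every largest non-overlapping code in $\Sigma^n$ is $\Sigma_0^{n-1}\Sigma_1$ or $\Sigma_1\Sigma_0^{n-1}$ for some partition $\Sigma=\Sigma_0\sqcup\Sigma_1$. In particular, $S(n,q)=\max_{0<s<q}s^{n-1}(q-s)$, with $s$ an integer.
\end{theorem}
\begin{proof}
Consider all pairs $(L,R)$ of real polynomials of degree less than $n$, with nonnegative coefficients and no constant term, such that $(1-L)(1-R)\equiv1-z\pmod{z^n}$. This set is closed, and it is bounded by induction on the degree of the coefficient. The argument of Lemma \ref{lem:root} shows that $p=\sum_{a+b=n}l_ar_b$ is at most $M_n$ on it. We claim that $p=M_n$ forces $L=\alpha z$ or $R=\alpha z$, where $\alpha=(n-1)/n$.

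If $p=M_n$, then \eqref{eq:root} with $N=n$ shows that $y_m=0$ for $m>n$, and that the only positive root is $\rho=1/\alpha$. So $(1-L)(1-R)=1-z+M_nz^n$. Both factors are nonconstant, and hence both vanish at $\rho$. Let $A$ and $B$ be the tail series of $L$ and $R$, of degrees $a$ and $b$. Their coefficients are positive and nonincreasing up to these degrees, with $A_0=B_0=1$, and
\[
A(t)B(t)=\frac{n-1-nt+t^n}{(n-1)(1-t)^2}=\sum_{j=0}^{n-2}\frac{n-1-j}{n-1}\,t^j.
\]
By symmetry assume $a\le b$. The leading term gives $a+b=n-2$ and $A_aB_b=1/(n-1)$. The coefficient of $t^b$ then gives
\[
\sum_{i=0}^aA_iB_{b-i}=(a+1)A_aB_b.
\]
Each summand is at least $A_aB_b$, so all equal it, and the term $i=0$ gives $A_a=1$. If $a\ge1$, then $A_1=1$, contradicting $A_1+B_1=(n-2)/(n-1)$. So $a=0$ and $L=\alpha z$, as claimed.

Now suppose that largest codes not of the stated form exist for arbitrarily large $q$. Place each in a bisection, and truncate $L$ and $R$ below degree $n$. The codes $\Sigma_0^{n-1}\Sigma_1$ are non-overlapping, and their best density tends to $M_n$. So $p_n\to M_n$. By compactness and the claim, after passing to a subsequence and possibly reversing all words, $L\to\alpha z$.

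By \eqref{eq:p}, $p_n=F(L)$ is a polynomial in $l_1,\dots,l_{n-1}$. At $L=\alpha z$, for $2\le m<n$,
\[
\frac{\partial F}{\partial l_m}=-[z^{n-m}]\frac{1-z}{(1-\alpha z)^2}=-\frac{m-1}{n}\,\alpha^{n-m-1}<0.
\]
These derivatives stay negative on a ball around $\alpha z$. For large $q$, it follows that $p_n\le F(l_1z)=l_1^{n-1}r_1$, with equality only if $l_2=\dots=l_{n-1}=0$. The code $\mathcal L_1^{n-1}\mathcal R_1$ has density $l_1^{n-1}r_1$, so optimality forces equality. The recursion defining $X_n$ then gives $X_n=\mathcal L_1^{n-1}\mathcal R_1$. Our code is a largest one and lies in $X_n$, so it equals $X_n$, a contradiction. \qed
\end{proof}

We now combine the two regimes.

\begin{theorem}\label{thm:main}
For all but finitely many pairs $(n,q)$ with $n,q\ge2$, there is a threshold $\sigma$ such that
\[
\Big\{x\in\Sigma^n:\ \varphi_1(x)>\sigma\ge\max_{2\le i\le n}\varphi_i(x)\Big\}
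\]
is a largest non-overlapping code. Its size is $(1+o(1))(q-1)q^{n-1}/(en)$ as $n\to\infty$, uniformly in $q$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:long} covers $n\ge n_0$. For each of the finitely many remaining $n$, Theorem \ref{thm:wide} covers all but finitely many $q$, because $C_{s/q}=\Sigma_1\Sigma_0^{n-1}$ for $\Sigma_0=\{0,\dots,s-1\}$. The size is given by Theorem \ref{thm:asym}. \qed
\end{proof}

\section{Numerical Results}

\subsection{Short binary codes}

Intermediate thresholds already help at small lengths. The binary run codes with $k=3$ and $k=4$ have thresholds $7/8$ and $15/16$. Between them lies $29/32$, whose digits are $11101$. The argument of Lemma \ref{lem:count} gives
\[
f_m=f_{m-1}+f_{m-2}+f_{m-3}+f_{m-5}\quad(m\ge1),
\]
with $f_0=1$ and $f_m=0$ for $m<0$. Evaluating $2f_{n-1}-f_n$ for the three thresholds gives the following sizes.

\begin{center}
\begin{tabular}{c|ccc}
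$n$ & $\ \sigma=7/8\ $ & $\ \sigma=29/32\ $ & $\ \sigma=15/16\ $\\ \hline
18 & 3136 & \textbf{3160} & 2872\\
19 & 5768 & \textbf{5969} & 5536\\
20 & 10609 & \textbf{11272} & 10671
\end{tabular}
\end{center}

\subsection{Long binary and DNA codes}

The next table lists limiting constants, with sizes divided by $q^n/n$.

\begin{center}
\begin{tabular}{c|ccc}
$q$ & \ best run code\ \ & \ $S(n,q)$, by Theorem \ref{thm:asym}\ \ & \ bound \eqref{eq:lev}\\ \hline
2 & $0.173$ to $0.184$ & $0.184$ & $0.368$\\
4 & $0.218$ to $0.276$ & $0.276$ & $0.368$
\end{tabular}
\end{center}

For binary codes, the least possible redundancy $n-\log_2S(n,2)$ is $\log_2n+\log_2e+1+o(1)$ bits, one bit more than \eqref{eq:lev} requires. Over the DNA alphabet, tuning the threshold gives asymptotically up to about $26\%$ more words than the best run code.

\section{Discussion}

The correspondence between filters and minimizers turns the integer run length of the classical construction into a real threshold. A bisection lets us view an arbitrary code as a rule for selecting a position in each window. The block counts of that rule expand $1$ in a real base, and the filter corresponds to the greedy expansion. Step 4 shows that, near the optimum, any other expansion gives a smaller code.

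The main limitation is that our proofs give no explicit values for $n_0$ or $q_0(n)$. We do not know whether Theorem \ref{thm:main} has any exceptions at all. The theorem also leaves a one-parameter maximization over $\sigma$, for which we have no closed form in general.

Finally, our codes exclude only exact overlaps, while sequencing errors make approximate overlaps relevant as well \cite{levy}. A geometric filter is sensitive to one substitution near its start, whereas the Gaussian filters of \cite{yu} spread their weight over many positions. It would be interesting to know whether such filters, with a margin around the threshold, are optimal when approximate overlaps must be excluded too.

\end{document}
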